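# Additive Convex Warm Starts in Gaussian Bandits: A Characterisation up to Constants and the Worth of a Calibrated Value Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-based in-context reinforcement learning starts a new task from predicted action values and aims to pay for prediction errors only through a warm-start term. We study which such guarantees can hold in Gaussian multi-armed bandits with a known horizon. Consider any regret bound made of a positive constant and a sum of convex, nondecreasing penalties on the absolute errors. We prove that a finite-time form of the Lai–Robbins inequality is necessary for the bound, and sufficient up to a universal factor and a sevenfold rescaling of the errors. One index rule, PRICE, gives sufficiency for every prediction, horizon and number of arms. For priors calibrated only in mean squared error, suitably tuned PRICE is therefore minimax optimal up to a universal constant. When the means are bounded and the predicted best arm has the smallest variance, we give an explicit formula for this regret. In contrast, Gaussian posterior-UCB with any nondecreasing exploration schedule has Bayes regret $\Omega(T^{2/3})$ under some calibrated three-arm prior, although ignoring the prior gives $O(\sqrt T)$.

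## 1 Introduction

In-context reinforcement learning (ICRL) uses a model pretrained on many tasks to act in a new one with frozen weights (Lee et al., 2023). When the pretraining data come from poor policies, it is natural to learn action values instead of imitating actions. SPICE (Berkes et al., 2026) learns a mean and a variance for each action, treats them as a Gaussian prior, and applies an upper confidence bound (UCB) rule to the posterior. The goal is a warm start: low regret when the predictions are right, and a controlled additive charge when they are wrong.

This leaves three questions, already for bandits. First, which charges are possible? The bound stated for SPICE adds a nonnegative term to the usual UCB bound, so discarding the prior also satisfies it. Second, what is a calibrated prior worth? A learned variance can be correct while the errors are far from Gaussian and dependent across actions. Third, is Gaussian fusion the right way to use such a prior?

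We answer these questions for bandits with unit Gaussian noise and a known horizon $T$. For regret bounds that are additive and convex in the absolute errors, one explicit inequality decides achievability, up to universal constants in the regret and in the scale of the errors (Theorem 1). The matching algorithm is an index rule that we call PRICE (**PRI**or-**C**osted **E**xploration). This determines, up to a constant, the minimax Bayes regret over all task distributions with given bounds on the mean squared errors (Theorem 2). The answer is explicit for means in $[0,1]$ and predictions away from the endpoints, provided the predicted best arm has the smallest variance (Theorem 3). Finally, Gaussian fusion is polynomially suboptimal in the worst case for every nondecreasing exploration schedule (Theorem 4).

## 2 Related Work

**Theory of ICRL.** Lin et al. (2024) analyse supervised pretraining, and Lin et al. (2026) analyse pretraining with Q-targets. Berkes et al. (2026) study a fixed value prior at test time. We adopt their bandit setting and ask what any controller can guarantee in it.

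**Achievable regret bounds.** The closest work is Lattimore (2015). It characterises, up to constants, the achievable vectors of worst-case regret with one entry per arm. Those bounds can favour an arm, but cannot depend on how far the means are from a prediction. Our index borrows the MOSS bonus of Audibert and Bubeck (2009) and the subtracted tolerance of Lattimore's unbalanced MOSS. The necessary condition is a standard change of measure (Lai and Robbins, 1985; Lattimore, 2018; Garivier et al., 2019). Our main contribution is its sufficiency for additive convex bounds, with no logarithmic loss. Elenter et al. (2024) ask a similar feasibility question about error-dependent performance profiles in one-way trading.

**Imperfect priors and advice.** Liu and Li (2016) and Simchowitz et al. (2021) bound the sensitivity of Thompson sampling to its prior. Zhu et al. (2026) give prior-dependent bounds for a correctly specified Gaussian prior. Cheung and Lyu (2024) and Prevost et al. (2026) use offline data with a known bound on its bias, and Golowich and Moitra (2022) study Q-learning with predicted values. Our calibrated model constrains only the second moment of each error. Optimising against all laws with given moments goes back to Scarf (1958).

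## 3 PRICE: Exploration with a Value Prior

### 3.1 Method Overview

There are $A\ge2$ arms with unknown means $\mu\in\mathbb R^A$, and pulling arm $a$ gives an independent $\mathcal N(\mu_a,1)$ reward. Write $\mu_\star=\max_a\mu_a$ and $\Delta_a=\mu_\star-\mu_a$. The regret is $R(\mu)=\mathbb E\sum_{t\le T}\Delta_{a_t}$. The pretrained model supplies a prediction $m\in\mathbb R^A$, with errors $e_a=\mu_a-m_a$. We write $\log_+=\max\{0,\log\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

**Definition 1 (Guarantee).** A *guarantee* is a function $\Phi(\mu)=\phi(|e_1|,\dots,|e_A|)$ with values in $(0,\infty]$. Here $\phi$ is nondecreasing in each coordinate, $B:=\phi(0)$ is finite, and $\phi(u\vee u')\le\phi(u)+\phi(u')$, where $\vee$ is the coordinatewise maximum. A guarantee is *additive convex* if
$$\Phi(\mu)=B+\sum_a\phi_a(|e_a|),$$
where each $\phi_a:[0,\infty)\to[0,\infty]$ is convex and nondecreasing with $\phi_a(0)=0$.

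A guarantee may depend on $m$ and $T$. Additive convex examples include linear warm-start terms $N_a|e_a|$, quadratic terms, and hard intervals outside which $\phi_a=\infty$.

PRICE takes a guarantee as input. Each arm considers the instances in which it would be optimal. The less regret the guarantee allows on such an instance, the more evidence the arm needs before giving that instance up.

### 3.2 Test-Time Action Selection

**Step 1: Price each instance.** For $\nu\in\mathbb R^A$, define its price and its tolerance by
$$\Psi(\nu)=\Phi\big(m+7(\nu-m)\big),\qquad \varepsilon(\nu)=256\,\Psi(\nu)/T.\tag{1}$$
Note that $\Psi\ge\Phi$. Call $\nu$ a *candidate* for arm $a$ if $\Psi(\nu)<\infty$ and the margin $\eta_a(\nu)=\nu_a-\max_{b\ne a}\nu_b$ is nonnegative.

**Step 2: Compare candidates with the evidence.** Let $\hat\mu_{a,n}$ be the mean of the first $n$ rewards of arm $a$, and put $b_n(\varepsilon)=\sqrt{\frac4n\log_+\frac1{n\varepsilon^2}}$. After $n$ pulls, the index of arm $a$ is
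$$U_a=\sup_{\nu\text{ candidate for }a}\Big[\nu_a-\max\Big\{\tfrac12\eta_a(\nu),\ \varepsilon(\nu),\ 2\big(\nu_a-\hat\mu_{a,n}-b_n(\varepsilon(\nu))\big)\Big\}\Big].\tag{2}$$
The third entry is omitted when $n=0$, and $\sup\emptyset=-\infty$.

**Step 3: Act.** Pull an arm with the largest index.

The index uses only the arm's own count and empirical mean. For additive guarantees, (2) is an optimisation over a value $y$ and a margin $\eta$. Indeed, the cheapest candidate with value $y$ and margin at most $\eta$ clips the other predictions at $y$ and lifts at most one of them to $y-\eta$.

## 4 Regret Bounds of the PRICE Algorithm

### 4.1 Bandit Setting

Let $\mu^{a,x}$ be the instance obtained from $\mu$ by replacing $\mu_a$ with $\mu_\star+x$. A promise of low regret on $\mu^{a,x}$ forces pulls of arm $a$ on $\mu$. The next definition adds up their cost.

**Definition 2 (Affordability).** For any function $\Phi:\mathbb R^A\to(0,\infty]$, let
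$$\Gamma_\Phi(\mu)=\sum_{a:\ T\Delta_a\ge4\Phi(\mu)}\Delta_a\,\sup_{x>0}\left\lceil\frac1{(\Delta_a+x)^2}\log_+\frac{Tx}{8\,\Phi(\mu^{a,x})}\right\rceil.\tag{3}$$
We call $\Phi$ *affordable* if $\Gamma_\Phi(\mu)\le2\Phi(\mu)$ for all $\mu$.

**Theorem 1 (Achievable warm starts).** *Fix any $A\ge2$, $T\ge1$ and $m\in\mathbb R^A$.*

*(a) If some algorithm satisfies $R(\mu)\le\Phi(\mu)$ for all $\mu$, where $\Phi:\mathbb R^A\to(0,\infty]$, then $\Phi$ is affordable.*

*(b) If $\Phi$ is an affordable additive convex guarantee, then PRICE satisfies*
$$R(\mu)\lesssim\Psi(\mu)=B+\sum_a\phi_a(7|e_a|)\qquad\text{for all }\mu.$$

*(c) If $\Phi$ is any affordable guarantee, then PRICE satisfies $R(\mu)\lesssim\Psi(\mu)\big(1+\log(\Psi(\mu)/B)\big)$ for all $\mu$.*

The proof is in Appendix A. For additive convex guarantees, changing one arm at a time thus reveals every obstruction, up to constants. For power penalties the rescaling is itself a constant.

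**Corollary 1 (Linear and quadratic warm starts).** *Let $p\in[1,2]$, $B>0$ and $\lambda_a\ge0$. If any algorithm has regret at most $B+\sum_a\lambda_a|e_a|^p$ on all instances, then PRICE satisfies the same bound up to a universal factor.*

### 4.2 Calibrated Value Priors

**Definition 3 (Calibration).** Given variances $v_a>0$, a law $\Pi$ of $\mu$ is *calibrated* if $\mathbb E_\Pi e_a^2\le v_a$ for every $a$. Set
$$R^\star=\inf_{\text{algorithms}}\ \sup_{\Pi\text{ calibrated}}\mathbb E_\Pi R(\mu).$$
Define $R^\star_{[0,1]}$ in the same way, with $\Pi$ supported on $[0,1]^A$.

Requiring the exact means $m_a$ and variances $v_a$ changes $R^\star$ by a factor of at most 4. To see this, mix $\Pi$, its reflection about $m$, and a law with centred Gaussian errors of variances $2v_a-\mathbb E_\Pi e_a^2$, using weights $\frac14,\frac14,\frac12$.

**Theorem 2 (Minimax optimality under calibration).** *For any $A\ge2$, $T$, $m$ and $v$, let*
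$$\Lambda=\inf\Big\{B+\sum_a\lambda_av_a:\ B>0,\ \lambda_a\ge0,\ \ B+\sum_a\lambda_ae_a^2\text{ is affordable}\Big\}.$$
*Then $\Lambda\le R^\star\lesssim\Lambda$. With any feasible $(B,\lambda)$, PRICE has Bayes regret $\lesssim B+\sum_a\lambda_av_a$ under every calibrated law.*

**Corollary 2 (Other calibration losses).** *Let each $\ell_a$ be finite, convex and nondecreasing with $\ell_a(0)=0$. Suppose some algorithm has worst-case Bayes regret below $\rho$ over the laws satisfying $\mathbb E\ell_a(|e_a|)\le v_a$ for all $a$. Then PRICE, with a suitable guarantee, has Bayes regret $\lesssim\rho$ whenever $\mathbb E\ell_a(7|e_a|)\le v_a$ for all $a$.*

Both are proved in Appendix B. For an explicit formula, let arm 1 have the largest prediction. For $a\ge2$ and $\tau>0$, put $g_a=m_1-m_a$, $\gamma_a=g_a+\sqrt{v_a}+\tau$, and
$$f_a(\tau)=\frac1{\gamma_a}\log\Big(1+\min\Big\{Tv_a,\frac{\gamma_a}\tau\Big\}\Big)+\mathbf 1\{Tv_a>1\}\,\frac{v_a}{\gamma_a^2}\min\Big\{\sqrt T,\frac1\tau\Big\}.\tag{4}$$

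**Theorem 3 (The worth of a calibrated prior).** *Suppose $m\in[\frac14,\frac34]^A$ and $0<v_1\le v_a\le\frac1{16}$ for all $a$. Then*
$$R^\star_{[0,1]}\asymp\min\Big\{T,\ \inf_{\tau>0}\Big[T\tau+\sum_{a\ge2}f_a(\tau)\Big]\Big\}.$$
*PRICE attains this rate with the explicit guarantee given in Appendix C.*

The first term of (4) pays for checking an arm that the prior dismisses. The second pays for the tasks in which that arm is nearly tied with the best one.

**Corollary 3 (Equal gaps).** *Let $2\le A\le T$, $m=(\frac12,\frac14,\dots,\frac14)$, and $v_a=1/N$ with $N\ge16$. Then*
$$R^\star_{[0,1]}\asymp A\log\Big(1+\frac T{N+A}\Big)+\sqrt T\,\min\Big\{\frac AN,\sqrt{\frac AN}\Big\}.$$

Here $N$ is the prior pseudo-count. It enters the checking cost only inside a logarithm, and that cost is at least a constant per arm as long as $N\le T$.

### 4.3 Comparison with Gaussian Fusion

In this notation, the bandit controller analysed by Berkes et al. (2026) maximises
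$$\frac{N_am_a+n\hat\mu_{a,n}}{N_a+n}+\frac{\beta_t}{\sqrt{N_a+n}},\qquad N_a=1/v_a,\tag{5}$$
where $n$ is the arm's current count. With $\beta_t=\sqrt{2\log t}$, it can stop checking an arm as soon as $N_a$ is of order $\log T$.

**Theorem 4 (Gaussian fusion is suboptimal).** *Let $m=(\frac12,\frac12,\frac14)$ and $v_a=1/N$ for all $a$, and let $T$ be sufficiently large.*

*(a) For $N=512\log T$ and $\beta_t=\sqrt{2\log t}$, rule (5) has Bayes regret $\gtrsim T/\log T$ under some calibrated law on $[0,1]^3$.*

*(b) For $N=T^{1/3}$ and every deterministic nondecreasing schedule $\beta_t\ge0$, even one tuned to $(m,v,T)$, rule (5) has Bayes regret $\gtrsim T^{2/3}$ under some calibrated law on $[0,1]^3$.*

In both cases Theorem 3, with $\tau=T^{-1/2}$, gives $O(\sqrt T)$ for PRICE. The proof in Appendix D also shows that the unspecified $O(1)$ term in Theorem 1 of Berkes et al. must grow exponentially with the pseudo-count on some instances.

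### 4.4 Extension to Markov Decision Processes

Under the evidence assumption of Berkes et al., the upper bound transfers to Markov decision processes (MDPs).

**Corollary 4.** *Consider $T$ episodes of a finite layered MDP. Assume that each visit to $(s,a)$ yields, by the end of the episode, a target whose error around $Q_\star(s,a)$ is conditionally centred and 1-sub-Gaussian. Run PRICE on these targets at each state $s$, with an affordable additive convex guarantee whose price is $\Psi_s$. Then the expected regret is $\lesssim\sum_s\Psi_s(Q_\star(s,\cdot))$.*

## 5 Discussion

Part (b) of Theorem 1 cannot be extended to all guarantees. Take $m=(0,0,-1)$. Let $\Phi=B+(28+\sqrt T)\mathbf 1\{\mu\ne m\}$ when $e_3=0$ and $|e_1|,|e_2|\le14$, and let $\Phi=\infty$ otherwise. In (3), arm 3 contributes nothing. Each of arms 1 and 2 contributes at most $28+\sqrt T$, and only when $\mu\ne m$. So $\Phi$ is affordable for every $B>0$. As $B\to0$, regret $O(B)$ at $m$ drives the probability of ever pulling arm 3 to zero. By a change of measure the same holds at $(-2,-2,-1)$, where the regret then approaches $T$.

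The results have several limitations. PRICE needs the horizon and the noise level, and its constants are not optimised. Outside the conditions of Theorem 3, we give no efficient method for computing the best coefficients in Theorem 2. For MDPs we prove only an upper bound, and it requires unbiased targets.

## 6 Conclusion

In Gaussian bandits with a known horizon, an additive convex warm-start guarantee is achievable, up to constants, exactly when it can pay for the exploration that it forces. A single index rule attains all such guarantees. With suitable coefficients it makes minimax use of calibrated variances, up to a constant, whereas treating those variances as Gaussian pseudo-counts can be worse than ignoring the prior.

# Appendix

## A Proof of Theorem 1

**Proof Overview.** Lemma 1 proves necessity. Lemmas 2 and 3 bound the regret of PRICE by the cost of rejecting one candidate per arm. A candidate may be much cheaper than the true instance, so affordability at the true instance does not pay for this cost. Lemmas 4–6 therefore apply affordability at auxiliary instances built from the candidates.

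**Lemma 1 (Forced pulls).** *If $R\le\Phi$ everywhere, then $\Gamma_\Phi(\mu)\le2R(\mu)$ for all $\mu$.*

*Proof.* Fix $a$ with $T\Delta_a\ge4\Phi(\mu)$. Take $x>0$ and $\nu=\mu^{a,x}$ such that $L=\log\frac{Tx}{8\Phi(\nu)}>0$. Let $n_a$ be the total number of pulls of $a$, and let $E=\{n_a\le T/2\}$.

Since $\mathbb E_\mu n_a\le T/4$, we have $\Pr_\mu(E)\ge\frac12$. Under $\nu$, each pull of another arm costs at least $x$. Hence $\Pr_\nu(E)\le2\Phi(\nu)/(Tx)=\frac14\exp(-L)$. The chain rule and data processing for relative entropy give
$$\tfrac12(\Delta_a+x)^2\,\mathbb E_\mu n_a\ \ge\ \Pr\nolimits_\mu(E)\log\frac1{\Pr_\nu(E)}-\log2\ \ge\ \frac L2.$$
The instances differ only in arm $a$, so $\Pr_\mu(n_a=0)=\Pr_\nu(n_a=0)\le\frac14$. With $z=L/(\Delta_a+x)^2$, we obtain $\mathbb E_\mu n_a\ge\max\{\frac34,z\}\ge\frac12\lceil z\rceil$. Take the supremum over $x$, multiply by $\Delta_a$, and sum. ∎

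This proves part (a). From now on, fix $\mu$ with $\Psi(\mu)<\infty$ and an optimal arm $\star$. Write $\varepsilon_\star=\varepsilon(\mu)$. The next lemma is the usual MOSS estimate (Lattimore and Szepesvári, 2020, Chapter 9).

**Lemma 2 (Underestimation).** *The variable $\xi=\sup_{n\ge1}\big(\mu_\star-\hat\mu_{\star,n}-b_n(\varepsilon_\star)\big)_+$ satisfies $\mathbb E\xi\lesssim\varepsilon_\star$.*

*Proof.* Let $S_n=n(\mu_\star-\hat\mu_{\star,n})$. If $\xi>x>0$, then for some $j\ge0$,
$$\max_{n\le2^{j+1}}S_n\ge2^jx+\sqrt{2^{j+2}\log_+\big(1/(2^{j+1}\varepsilon_\star^2)\big)}.$$
The maximal inequality $\Pr(\max_{n\le k}S_n\ge u)\le\exp(-u^2/2k)$ yields
$$\Pr(\xi>x)\le\sum_{j\ge0}2^{j+1}\varepsilon_\star^2\exp(-2^{j-2}x^2)\lesssim\varepsilon_\star^2/x^2.$$
Integrate the minimum of this bound and 1. ∎

Call a candidate $\nu$ for a suboptimal arm $a$ a *witness* if
$$r:=\nu_a-\mu_a\ge\max\{\Delta_a/3,\ \eta_a(\nu)/2,\ \varepsilon(\nu)\}.$$
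For $0<256P\le Tr$, define
$$\chi(r,P)=1+\frac1{r^2}\Big(1+\log\frac{Tr}{256P}\Big).$$
Let $M_a$ be the supremum of $\chi(r,\Psi(\nu))$ over witnesses, or 0 if there are none. It is finite because $r\ge\Delta_a/3$ and $\Psi\ge B$. Put $I=\{a:\Delta_a\ge3\varepsilon_\star,\ M_a>0\}$.

**Lemma 3 (Regret decomposition).** *PRICE satisfies $R(\mu)\lesssim\Psi(\mu)+\sum_{a\in I}\Delta_aM_a$.*

*Proof.* Pulls of arms with $\Delta_a<\max\{3\varepsilon_\star,4\xi\}$ cost at most $T(3\varepsilon_\star+4\mathbb E\xi)\lesssim\Psi(\mu)$ in expectation.

Consider any other arm $a$. The instance $\mu$ is a candidate for $\star$, and $\eta_\star(\mu)\le\Delta_a$. Thus $U_\star\ge\mu_\star-\Delta_a/2$ at all times. If $a$ is pulled after $n$ earlier pulls, the bracket in (2) therefore exceeds $\mu_a+\Delta_a/3$ for some candidate $\nu$. This $\nu$ is a witness, and for $n\ge1$ it satisfies
$$\hat\mu_{a,n}-\mu_a+b_n(\varepsilon(\nu))\ge r/2.$$

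Suppose $n\ge128M_a$. Then $n\ge r^{-2}$, so
$$b_n(\varepsilon(\nu))^2\le\frac8n\log\frac r{\varepsilon(\nu)}\le\frac{r^2}{16}.$$
The pull thus requires $\hat\mu_{a,n}-\mu_a\ge r/4\ge1/(4\sqrt{M_a})$. This has probability at most $\exp(-n/(32M_a))$. Summing over $n$ bounds the expected number of the pulls under consideration by $161M_a$. ∎

**Notation.** For each $a\in I$, choose a witness $\nu^a$ attaining at least half of $M_a$. Write $y_a=\nu^a_a$, $r_a=y_a-\mu_a$, $\eta_a=\eta_a(\nu^a)$ and $W_a=\Psi(\nu^a)$. Then
$$\Delta_a\le3r_a,\qquad\eta_a\le2r_a,\qquad256\max\{W_a,\Psi(\mu)\}\le Tr_a.\tag{6}$$
At least one of $|\mu_a-m_a|$ and $|y_a-m_a|$ is $r_a/2$ or more. Hence
$$|z-y_a|\le3r_a\quad\Longrightarrow\quad|z-m_a|\le7\max\{|\mu_a-m_a|,|y_a-m_a|\}.\tag{7}$$
It remains to bound $\sum_{a\in I}\Delta_a\chi(r_a,W_a)$ for affordable $\Phi$.

**Lemma 4 (Applying affordability).** *Let $\Phi$ be affordable, let $\theta$ be an instance, and let $J$ be a set of arms with gaps $d_a$ in $\theta$. Suppose each $a\in J$ has numbers $x_a,P_a>0$ satisfying*
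$$256P_a\le Tx_a,\qquad4\Phi(\theta)/T\le d_a\le3x_a,\qquad\Phi(\theta^{a,x_a})\le10P_a.$$
*Then $\sum_{a\in J}d_a\chi(x_a,P_a)\le34\Phi(\theta)$.*

*Proof.* Use $x=x_a$ in $\Gamma_\Phi(\theta)$. The logarithm is at least $\log\frac{Tx_a}{80P_a}\ge1+\log\frac{Tx_a}{256P_a}$. Moreover, $(d_a+x_a)^2\le16x_a^2$, and $\lceil z/16\rceil\ge(1+z)/17$ for $z>0$. ∎

**Proof of part (c).** Set $P_a=\max\{W_a,\Psi(\mu)\}$. The value $\mu_\star+r_a$ is at distance $\Delta_a\le3r_a$ from $y_a$. By (7) and Definition 1,
$$\Phi(\mu^{a,r_a})\le\Psi(\mu)+W_a\le2P_a.$$
Lemma 4 with $\theta=\mu$ gives $\sum_{a\in I}\Delta_a\chi(r_a,P_a)\le34\Psi(\mu)$. Finally, $\chi(r_a,W_a)\le\chi(r_a,P_a)(1+\log(P_a/W_a))$ and $P_a/W_a\le\Psi(\mu)/B$. Apply Lemma 3. ∎

For part (b), let $\Phi$ be affordable and additive convex. Write $p_a=\phi_a(7|\mu_a-m_a|)$, so that $\Psi(\mu)=B+\sum_ap_a$. We now set
$$P_a=\max\{W_a,p_a\}.$$
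By (6), $256P_a\le Tr_a$. By (7),
$$\phi_a(|z-m_a|)\le P_a\qquad\text{whenever }|z-y_a|\le3r_a.\tag{8}$$

**Lemma 5 (One arm).** *For each $a\in I$,*
$$r_a\chi(r_a,P_a)\le68P_a\qquad\text{and}\qquad\frac1{r_a}\log\frac{P_a}{W_a}\le104P_a.$$

*Proof.* Drop the index $a$ from $\nu,y,r,\eta,W,P$. Let $t_0=\max\{\eta/2,\ rW/P\}\le r$. For $t\in[t_0,r]$ put $P(t)=Pt/r$. Then $W\le P(t)$ and $256P(t)\le Tt$.

We have $\phi_a(7r/2)\le P$, so convexity gives $\phi_a(7t/2)\le P(t)$. If $|z-y|\le3t$, then $|z-m_a|\le7\max\{|y-m_a|,t/2\}$. For such $z$ we therefore have $\phi_a(|z-m_a|)\le P(t)$.

Let $\theta_t$ be $\nu$ with coordinate $a$ replaced by $y-\eta-t$. Its best mean is $y-\eta$, and arm $a$ has gap $t$. Both $y-\eta-t$ and $y-\eta+t$ lie within $3t$ of $y$. Hence $\Phi(\theta_t)$ and $\Phi(\theta_t^{a,t})$ are at most $2P(t)$, and Lemma 4 gives
$$t\,\chi(t,P(t))\le68P(t).$$
Taking $t=r$ proves the first claim. Taking $t=t_0$ gives
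$$\frac1r\log\frac r{t_0}\le\frac1{t_0}\le68P.$$
If $t_0=rW/P$, this proves the second claim.

Otherwise $t_0=\eta/2>0$ and $\theta_r^{a,\eta}=\nu$. Affordability at $\theta_r$, with $x=\eta\le2r$, gives
$$\frac1{9r}\log_+\frac{T\eta}{8W}\le4P.$$
Since $\frac PW=\frac r{t_0}\cdot\frac{Pt_0}{rW}$ and $\frac{Pt_0}{rW}\le\frac{T\eta}{8W}$, the second claim holds with constant $68+36$. ∎

**Lemma 6 (Many arms).** $\sum_{a\in I}\Delta_a\chi(r_a,P_a)\lesssim\Psi(\mu)$.

*Proof.* For arms with $P_a>\Psi(\mu)$, (8) gives $\Phi(\mu^{a,r_a})\le2P_a$. By Lemma 4 at $\mu$, these arms contribute at most $34\Psi(\mu)$.

Divide the others into the groups $G=\{a\in I:P/2<P_a\le P\}$, for $P=2^{-j}\Psi(\mu)$ and $j\ge0$. In a nonempty group, let $b$ have the smallest $y_b$. By Lemma 5, arm $b$ contributes at most $204P$.

Split $G\setminus\{b\}$ greedily into bundles, closing a bundle when the sum of its $p_a$ reaches $P$. Each bundle has $\sum p_a\le2P$. There are at most $1+\sum_{a\in G}p_a/P$ bundles.

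For a bundle $J$, form $\theta$ from $\nu^b$ by placing arm $b$ at $c=\max\{y_b,\mu_\star\}$ and each $a\in J$ at $\mu_a$. The best mean of $\theta$ is $c$. We check the conditions of Lemma 4 with $x_a=r_a$.

- Since $0\le c-y_b\le2r_b$, (8) gives $\Phi(\theta)\le W_b+P_b+2P\le4P$.
- For $a\in J$, the gap $d_a=c-\mu_a$ lies in $[\Delta_a,3r_a]$, because $y_b\le y_a$. In particular, $Td_a\ge768\Psi(\mu)\ge4\Phi(\theta)$.
- The value $c+r_a$ is at distance $d_a$ from $y_a$. So (8) gives $\Phi(\theta^{a,r_a})\le5P\le10P_a$.

Each bundle therefore contributes at most $136P$. The group contributes $\lesssim P+\sum_{a\in G}p_a$. The values of $P$ sum to at most $2\Psi(\mu)$, and the groups are disjoint. ∎

**Putting everything together.** For $a\in I$,
$$\Delta_a\chi(r_a,W_a)\le\Delta_a\chi(r_a,P_a)+\frac3{r_a}\log\frac{P_a}{W_a}.$$
The last term vanishes unless $P_a=p_a$, so Lemma 5 bounds it by $312p_a$. Sum over $I$ and apply Lemmas 6 and 3. This proves part (b). ∎

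**Proof of Corollary 4.** The expected regret equals the expected sum of $V_\star(s)-Q_\star(s,a)$ over the visited pairs, and each state is visited at most $T$ times. Lemmas 2 and 3 use only the sub-Gaussian maximal inequality for each arm separately. That inequality holds for the target errors of a fixed pair $(s,a)$, listed in order of visits and padded with zeros. Apply the proof of part (b) at each state and sum. ∎

## B Proof of Theorem 2

**Proof Overview.** Lagrange duality turns a bound over calibrated laws into a pointwise guarantee, to which Theorem 1 applies.

**Lemma 7 (Duality).** *Let $m\in\Theta\subseteq\mathbb R^A$, and let $\ell_a\ge0$ be finite with $\ell_a(0)=0$. Suppose an algorithm has worst-case Bayes regret $\rho_0<\rho$ over the laws on $\Theta$ with $\mathbb E\ell_a(|e_a|)\le v_a$ for all $a$. Then there are $B>0$ and $\lambda_a\ge0$ such that*
$$B+\sum_a\lambda_av_a=\rho\qquad\text{and}\qquad R(\mu)\le B+\sum_a\lambda_a\ell_a(|e_a|)\quad\text{on }\Theta.$$

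*Proof.* As $\Pi$ ranges over finitely supported laws on $\Theta$, the vectors $\big(\mathbb E_\Pi R,(\mathbb E_\Pi\ell_a(|e_a|))_a\big)$ form a convex set. This set misses the open convex set $\{u:u_0>\rho_0,\ u_a<v_a\text{ for all }a\}$. Separation gives a nonzero vector $(\lambda_0,\lambda)\ge0$ with
$$\lambda_0R(\mu)-\sum_a\lambda_a\ell_a(|e_a|)\le\lambda_0\rho_0-\sum_a\lambda_av_a\qquad(\mu\in\Theta).$$
Taking $\mu=m$ shows that the right side is nonnegative. Since all $v_a>0$, it follows that $\lambda_0>0$. Normalise $\lambda_0=1$ and set $B=\rho-\sum_a\lambda_av_a$. ∎

Take $\Theta=\mathbb R^A$. By Theorem 1(a), the guarantee supplied by Lemma 7 is affordable. With $\ell_a(t)=t^2$, this gives $\Lambda\le R^\star$. Conversely, for any feasible $(B,\lambda)$, Theorem 1(b) gives $R(\mu)\lesssim B+49\sum_a\lambda_ae_a^2$. Taking expectations proves Theorem 2. For general $\ell_a$, the same steps give $R(\mu)\lesssim B+\sum_a\lambda_a\ell_a(7|e_a|)$, which proves Corollary 2. ∎

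## C Proof of Theorem 3

**Proof Overview.** For the upper bound, we verify affordability of an explicit guarantee. For the lower bound, we test the guarantee of Lemma 7 on a few instances. Throughout, write $s_a=\sqrt{v_a}$, $h=\max\{\tau,T^{-1/2}\}$ and $f_a=f_a(\tau)$.

### C.1 Upper Bound

Regret on $[0,1]^A$ is at most $T$, so we may fix $\tau\le1$. For $a\ge2$, put $\lambda_a=f_a/v_a$ and $q_a(\mu)=12\lambda_a(v_a+e_a^2+e_1^2)$. Define
$$\Phi(\mu)=12T\tau+\sum_{a\ge2}q_a(\mu)$$
when $\max_a|e_a|\le7$, and $\Phi(\mu)=\infty$ otherwise. This guarantee is additive convex. We will show that $\Gamma_\Phi\lesssim\Phi$.

By Cauchy–Schwarz, $q_a(\theta)\ge4\lambda_a(s_a+|\theta_a-\theta_1+g_a|)^2$. Consequently,
$$\theta_a-\theta_1\ge x\ge\tau\quad\Longrightarrow\quad q_a(\theta)\ge\lambda_a(\gamma_a+x)^2,\tag{9}$$
$$\theta_1-\theta_a\le x,\quad\tau\le x\le\gamma_a/4\quad\Longrightarrow\quad q_a(\theta)\ge\lambda_a\gamma_a^2.\tag{10}$$

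Call an arm $a\ge2$ *trusted* if $Tv_a\le1$. In that case $\lambda_a\ge T\log2/\gamma_a$, so the bound in (9) exceeds $Tx$. For the other arms, put $\omega_a=T\tau+\lambda_a\gamma_a^2$. By (4),
$$f_a\ge\frac{\log2}{\gamma_a}\gtrsim1,\qquad\lambda_a\gamma_a^2\ge\frac{\gamma_a\log2}{v_a}+\frac1h,\qquad\omega_a\ge Th\ge\sqrt T.\tag{11}$$

Consider an arm $a$ included in $\Gamma_\Phi(\mu)$ and an alternative $\nu=\mu^{a,x}$ with a positive logarithm. Then $x\ge\tau$ and $\tau\le\Delta_a\le15$. The corresponding contribution is at most $15+Z$, where
$$Z=\frac1{\Delta_a+x}\log\frac{Tx}{8\Phi(\nu)}\le\frac T{\Phi(\nu)}.$$

**Arms $a\ge2$.** Applying (9) to $\nu$ shows that $a$ is not trusted and that $\Phi(\nu)\ge\omega_a$. Suppose $\Delta_a\ge\gamma_a/4$. Since $u\mapsto\log(1+Tu/\omega_a)/u$ is decreasing, (11) gives
$$Z\le\frac4{\gamma_a}\log\Big(1+\frac{T\gamma_a}{4\omega_a}\Big)\le4f_a.$$
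If instead $\Delta_a<\gamma_a/4$, then (10) at $\mu$ gives $Z\le1/h\le\lambda_a\gamma_a^2\le q_a(\mu)$. In both cases $15+Z\lesssim q_a(\mu)$.

**Arm 1.** Let $b$ be optimal in $\mu$. Applying (9) to $\mu$ with $x=\Delta_1$ shows that $b$ is not trusted and that $\Phi(\mu)\ge\omega_b\ge\sqrt T$. In the alternative, $\nu_1-\nu_b=x$. If $x\le\gamma_b/4$, then (10) gives $\Phi(\nu)\ge\omega_b$, so $Z\le\sqrt T$. Otherwise $8\Phi(\nu)\ge96f_b\ge1/x$, so $Z\le\log(Tx^2)/x\le\sqrt T$. Thus $15+Z\le16\Phi(\mu)$.

Summing gives $\Gamma_\Phi\le C\Phi$ for a universal $C\ge1$. Since $\Gamma_{C\Phi}\le\Gamma_\Phi$, the guarantee $C\Phi$ is affordable. PRICE with this guarantee has $R(\mu)\lesssim\Phi(\mu)$ on $[0,1]^A$. Because $v_1\le v_a$, every calibrated law on this set satisfies $\mathbb E\Phi\le12T\tau+36\sum_{a\ge2}f_a$. ∎

### C.2 Lower Bound

Let $\rho$ exceed the worst-case Bayes regret of a given algorithm. By Lemma 7 and Theorem 1(a), there are $\lambda_a\ge0$ with $\sum_a\lambda_av_a\le\rho$ such that
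$$\Phi=\rho+\sum_a\lambda_ae_a^2\ \text{ on }[0,1]^A,\qquad\Phi=\infty\ \text{ elsewhere},$$
is affordable. Set $D=1000$ and $\tau=D\rho/T$. If $\tau>\frac18$, then $\rho\gtrsim T$. Otherwise it suffices to prove $\sum_{a\ge2}f_a\lesssim\rho$. Note that now $\gamma_a\le1$.

**The first term of (4).** If $\lambda_a\gamma_a>T/D$, this term is at most $Tv_a/\gamma_a\le D\lambda_av_a$. Let $J$ contain the remaining arms $a\ge2$. We use up to three instances.

1. Starting from $m$, lower every $a\in J$ with $g_a+s_a\ge\tau$ by $s_a$.
2. If some arm of $J$ has $g_b+s_b<\tau$, fix one such $b$. Starting from $m$, raise it to $m_1+\tau$.
3. Starting from $m$, lower the same $b$ by $\tau$.

We have $\lambda_b\gamma_b^2\le T\gamma_b/D\le2\rho$. So each instance has $\Phi\le3\rho$ and best mean at most $m_1+\tau$. Every $a\in J$ has a gap in $[\max\{\tau,\gamma_a/2\},\gamma_a]$ in at least one of them, and is then included in (3).

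For such an instance and arm, take $x=\gamma_a/8$. The alternative lies in $[0,1]^A$. Put
$$u_a=\min\Big\{\frac{\gamma_a}\tau,\ \frac T{D\lambda_a\gamma_a}\Big\}\ge1.$$
At the alternative, $\Phi\le3\rho+4\lambda_a\gamma_a^2\le7T\gamma_a/(Du_a)$. The logarithm in (3) is therefore at least $\log(2u_a)$. Affordability at these instances gives
$$\sum_{a\in J}\frac{\log(2u_a)}{\gamma_a}\lesssim\rho.$$
Also, $\min\{Tv_a,\gamma_a/\tau\}\le u_a\max\{1,D\lambda_a\gamma_av_a\}$. Hence the first term of $f_a$ is at most $\log(2u_a)/\gamma_a+D\lambda_av_a$. These terms sum to $O(\rho)$.

**The second term of (4).** Only arms with $Tv_a>1$ matter. For them, $h\le\min\{\gamma_a,\frac14\}$ and the term equals $v_a/(\gamma_a^2h)$. If $\lambda_a\gamma_a^2\ge1/(Dh)$, it is at most $D\lambda_av_a$. Each remaining arm contributes at most $1/h$, so it suffices to show that there are at most $16\rho h$ of them.

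Suppose not. Form $\theta$ from $m$ by placing $j=\lfloor16\rho h\rfloor+1$ of them at $m_1-h$. Using $\rho\le Th/D$ and $1/h\le Th$, we get
$$\Phi(\theta)\le\rho+\frac j{Dh}\le\frac{3Th}D,\qquad\Phi(\theta^{a,h})\le\frac{7Th}D$$
for each of these arms. Each therefore contributes at least $1/(4h)$ to $\Gamma_\Phi(\theta)$. Affordability gives
$$\frac j{4h}\le2\rho+\frac{2j}{Dh},$$
which implies $j\le16\rho h$, a contradiction. ∎

**Proof of Corollary 3.** Restrict to $\tau\le1$, so that $\gamma_a\asymp1$. Both terms of (4) are then comparable to nonincreasing functions of $\tau$, so each can be balanced against $T\tau$ separately. The first gives, up to constants,
$$A\min\{\log(1+T/N),\ \log(1+T/A)\}.$$
For $N<T$, the second gives $\min\{A\sqrt T/N,\sqrt{AT/N}\}$. For $N\ge T$, this last expression is at most a constant times the first. Their sum is $O(T)$ because $A\le T$. ∎

## D Proof of Theorem 4

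**Proof Overview.** A small bonus never tests arm 3, which is occasionally the best arm. A large bonus alternates for too long between arms 1 and 2. Let $S_{a,n}=n(\hat\mu_{a,n}-\mu_a)$.

**Small bonus.** Let $\mu=(\frac12,\frac12,\frac34)$ with probability $4/N$, and let $\mu=m$ otherwise. This law is calibrated. Ville's inequality, applied to the martingale $\exp(-S_{1,n}/4-n/32)$, gives
$$\Pr\big(\exists n:\ S_{1,n}\le-(N+n)/8\big)\le\exp(-N/32).$$
Outside this event, the index of arm 1 always exceeds $\frac38$. If $\beta_t\le\sqrt N/16$ for all $t\le T'$, the unpulled arm 3 has index at most $\frac5{16}$ during those rounds. It is then not pulled, so the Bayes regret is at least
$$\frac{T'}N\big(1-\exp(-N/32)\big).\tag{12}$$
Taking $N=512\log T$ and $T'=T$ proves (a).

On the instance $(\frac12,\frac12,\frac34)$ itself, with $\beta_t=\sqrt{2\log t}$, the regret at $T=\lfloor\exp(N/512)\rfloor$ is of order $T$. Both suboptimal arms are predicted exactly, so the explicit terms in the bound of Berkes et al. are $O(N)$. This proves the remark following Theorem 4.

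**Large bonus.** For (b), let $N=T^{1/3}$. If $\beta_t\le\sqrt N/16$ for all $t\le T/2$, use (12). Otherwise $\beta_t>T^{1/6}/16$ for all $t\ge T/2$. Take the calibrated point mass at
$$\mu=\big(\tfrac12,\ \tfrac12-\Delta,\ \tfrac14\big),\qquad\Delta=T^{-1/3}/16.$$
With probability at least $1-4/T$, we have $|S_{a,n}|\le2\sqrt{n\log T}$ for $a\in\{1,2\}$ and all $n\le T$.

On this event, suppose arm 1 is pulled more than $0.9T$ times, and let $t$ be the time of its last pull. At that time arm 2 has at most $0.1T$ pulls. For large $T$, the index of arm 1 is at most $\frac12+2\beta_t/\sqrt T$, while that of arm 2 is at least $\frac12-\Delta+3\beta_t/\sqrt T$. Since $\beta_t/\sqrt T>\Delta$, arm 1 would not be chosen, a contradiction.

Thus at least $0.1T$ pulls have gap at least $\Delta$. The regret is at least $0.1T\Delta(1-4/T)\gtrsim T^{2/3}$. ∎
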